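\documentclass[reqno]{amsart}
\usepackage{amssymb,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\N{\mathcal{N}}
\newcommand{\growth}{\mathrm{growth}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[The Cost of Adaptivity for Partial Pivoting]{The Cost of Adaptivity in the Smoothed Analysis of Partial Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Urschel recently proved that, with high probability, partial pivoting has growth factor $n^{1/2+o(1)}$ on an $n\times n$ Gaussian matrix $G$, and at most $n^{O(1)}\epsilon^{-O(\log\log n)}$ on $A+\epsilon G$ for any fixed $A$ of norm at most one. We determine how far these results extend when $A$ is written from left to right by an adversary who may look $R$ times at the perturbed columns already produced. For $\epsilon=n^{-c}$ and $\log\log n\ll R\ll\log n$, the worst-case median growth is $\epsilon^{-(1+o(1))R}$, so each look costs one factor of $1/\epsilon$. With unlimited looks it is $n^{\Theta(\log n)}$. For noise of unit variance, the bound $n^{1/2+o(1)}$ survives every adaptive mean of norm at most $K$ if and only if $\log K=o(\sqrt{\log n})$. An adaptive bias of $n^{-1/2+o(1)}$ standard deviations per entry can produce a polynomially conditioned matrix with superpolynomial growth. Our upper bound also gives a new proof of Trefethen's conjecture, valid for every fixed-threshold pivoting rule that does not inspect future columns.
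\end{abstract}

\maketitle

\section{Introduction}
Gaussian elimination writes a matrix as a product $B=LU$, with $L$ unit lower triangular and $U$ upper triangular. The precision needed to do so accurately is governed by the growth factor
\[\growth(B)=\max\left\{\|L\|_{\max},\frac{\|U\|_{\max}}{\|B\|_{\max}}\right\},\]
where $\|\cdot\|_{\max}$ is the largest magnitude of an entry; see \cite[Chapter 9]{Hi}. Rows are reordered to keep this quantity small. Fix $\tau\in(0,1]$. A \emph{threshold rule} chooses the $t^{th}$ pivot row as a measurable function of the first $t$ columns of $B$, subject to the pivot having at least $\tau$ times the largest magnitude available in its column. Partial pivoting is the case $\tau=1$. We write $\Pi(B)$ for the reordered matrix. All of our results hold for an arbitrary threshold rule, with constants that may depend on $\tau$, and all are for exact arithmetic.

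\subsection{Partial Pivoting on Random Matrices}
Partial pivoting can have growth $2^{n-1}$ \cite{Wi}, but large growth is seldom observed. Call a matrix Gaussian if it has independent $N(0,1)$ entries. Following experiments such as those of \cite{TS}, Trefethen conjectured that a Gaussian matrix has growth at most $n^{1/2+o(1)}$ outside an event of superpolynomially small probability \cite[Lecture 22]{TB}. Huang and Tikhomirov obtained a polynomial bound \cite{HT}. Urschel then proved the conjecture, with the bound $\sqrt n\,e^{C_\alpha\sqrt{\log n}}$ and failure probability $n^{-\alpha}$ \cite[Theorem 1.4]{Ur}. In the other direction, Spielman and Yu showed that the upper tail of the growth factor decays no faster than an inverse quasi-polynomial \cite{SY}.

Smoothed analysis considers $A+\epsilon G$, with $A$ fixed, $\|A\|_2\le1$, and $G$ Gaussian. Here Sankar proved the high-probability bound $(n/\epsilon)^{O(\log n)}$ \cite{Sa}, which Urschel improved to $n^{O(1)}\epsilon^{-O(\log\log n)}$ \cite[Theorem 1.6]{Ur}. Both of Urschel's bounds follow from a single estimate for $\Delta+G$, with $\Delta$ fixed, in terms of $\|\Delta\|_2$ \cite[Theorem 6.1]{Ur}.

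\subsection{Adaptive Means}
The proof in \cite{Ur} reveals the matrix in two ways. It reveals columns in order, using that each brings fresh noise. It also deletes a set of rows, repeats the elimination without them, and uses that they are independent of the outcome. Only the first of these follows the order in which the algorithm reads its input. This suggests asking what remains true when each column brings fresh noise, but its mean may depend on the columns before it.

Let $G\in\R^{n\times n}$ be Gaussian, and let $\F_t$ be generated by its first $t$ columns. We call a random matrix $\Delta\in\R^{n\times n}$ \emph{$R$-adaptive} if there are deterministic times
\[0=t_0<t_1<\dots<t_R<t_{R+1}=n\]
such that columns $t_i+1,\dots,t_{i+1}$ of $\Delta$ are $\F_{t_i}$-measurable for each $i$. The times $t_1,\dots,t_R$ are the \emph{looks}. Bounds on $\Delta$ are required to hold for every outcome. The case $R=0$ is ordinary smoothed analysis, and $R=n-1$ allows a look after every column. Even then, the adversary must commit to the mean of a column before its noise is drawn.

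Smoothed adversaries of this kind are well studied in online learning \cite{HRS,KMRWW}. Adaptive means also arise when columns are generated iteratively. For example, if $A$ is fixed and $Q$ is the Arnoldi basis of $A+G$ from a fixed starting vector, then $GQ$ is Gaussian and $AQ$ is $(n-1)$-adaptive with respect to it. We are not aware of earlier estimates for the growth factor in this model.

\subsection{Our Contributions}
Our main result is a construction in which each look multiplies the growth by nearly the norm of the mean.

\begin{theorem}\label{thm:lower}
For every $\theta\in(0,1)$, there is a constant $c_\theta>0$ such that the following holds for all sufficiently large $n$. If
\[e^{(\log n)^{1/4}}\le K\le n^{1/\theta}\qquad\text{and}\qquad 1\le R\le c_\theta\log K,\]
then there is an $R$-adaptive $\Delta$, with $\|\Delta\|_2\le K$ and $\|\Delta\|_{\max}\le K/\sqrt n$, such that
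\[\growth(\Pi(\Delta+G))\ge\sqrt n\,K^{(1-\theta)R-1}\qquad\text{and}\qquad\|(\Delta+G)^{-1}\|_2\le n^4\]
with probability $1-o(1)$, uniformly in $K$ and $R$.
\end{theorem}

The second inequality shows that the matrix stays polynomially conditioned, however large the growth. Our next result shows that neither the gain per look nor the limit of $O(\log K)$ useful looks can be substantially improved.

\begin{theorem}\label{thm:upper}
For every $\alpha>0$, there are constants $C_\alpha,n_\alpha$ such that, for all $n\ge n_\alpha$, $K\ge2$, and $R\ge0$, every $R$-adaptive $\Delta$ with $\|\Delta\|_2\le K$ satisfies
\[\growth(\Pi(\Delta+G))\le\sqrt n\,e^{C_\alpha\sqrt{\log n}}\min\left\{K^{C_\alpha\log K},\;(K\log^2n)^R\,K^{C_\alpha\log\log n}\right\}\]
with probability at least $1-n^{-\alpha}$.
\end{theorem}

Taking $\Delta=0$ recovers \cite[Theorem 1.4]{Ur}, and taking $R=0$ recovers \cite[Theorem 1.6]{Ur} apart from its explicit constant in the exponent. Our proof never deletes a row, which is why it applies to adaptive means and to every threshold rule.

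Let $\rho(n,K,R)$ be the supremum of the median of $\growth(\Pi(\Delta+G))$ over all $R$-adaptive $\Delta$ with $\|\Delta\|_2\le K$. After rescaling, the model $A+\epsilon G$ with $\|A\|_2\le1$ is the case $K=1/\epsilon$.

\begin{corollary}\label{cor:main}
Fix $c>0$ and let $\epsilon=n^{-c}$.
\begin{enumerate}
\item If $R/\log\log n\to\infty$ and $R/\log n\to0$, then $\rho(n,1/\epsilon,R)=\epsilon^{-(1+o(1))R}$.
\item If $\log\log n\le R<n$, then $\rho(n,1/\epsilon,R)=n^{\Theta(\min\{R,\,\log n\})}$.
\item If $e^{(\log n)^{1/4}}\le K\le n$, then $\rho(n,K,n-1)=\sqrt n\,e^{\Theta(\log^2K)}$.
\end{enumerate}
\end{corollary}

Thus, for inverse polynomial noise, Urschel's bound $n^{O(\log\log n)}$ holds precisely when $R=O(\log\log n)$. Once $R$ reaches order $\log n$, the true behavior is that of Sankar's older bound. By (3) and monotonicity in $K$, growth with unlimited looks is at most $n^{1/2+o(1)}$ if and only if $\log K=o(\sqrt{\log n})$, and is polynomial if and only if $\log K=O(\sqrt{\log n})$. These thresholds lie far below the norm of the noise, which is about $2\sqrt n$. For instance, $K=e^{(\log n)^{2/3}}$ gives superpolynomial growth with a mean whose entries are all at most $n^{-1/2+o(1)}$.

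Our construction relies on adaptivity. It does not decide whether the $\log\log n$ in the exponent is needed for a fixed mean.

\subsection{Remainder of Paper}
Section \ref{sec:volumes} contains three lemmas on volumes spanned by Gaussian columns. In Section \ref{sec:upper}, we use them to prove Theorem \ref{thm:upper}. In Section \ref{sec:lower}, we prove Theorem \ref{thm:lower} and Corollary \ref{cor:main}. The upper bound comes first because the construction uses it to control its starting point.

\section{Volumes and Gaussian Matrices}\label{sec:volumes}
Throughout, $\lambda=\log n$ and $n$ is sufficiently large. In this section and the next, $\Delta$ is $R$-adaptive, $\|\Delta\|_2\le K$, and $B=\Delta+G$. We denote the columns of these matrices by $\bm b_j=\bm\delta_j+\bm g_j$, and write $B_{(s,t]}=[\bm b_{s+1}\cdots\bm b_t]$. By induction, the first $t$ columns of $B$ and of $G$ determine each other. The matrix $B$ has a density, so we may assume that all of its minors are non-zero. We often use that a $k\times m$ Gaussian matrix $X$ satisfies
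\begin{equation}\label{eq:norm}
\P\left[\|X\|_2>\sqrt k+\sqrt m+\sqrt{2y}\right]\le e^{-y}\qquad\text{for all}\quad y>0;
\end{equation}
see \cite[Theorem II.13]{DS}.

For $S\subset[n]$ and $s\le|S|$, let
\[D_s(S)=\det\big(B_{S,[s]}^\top B_{S,[s]}\big)^{1/2},\qquad D_0(S)=1,\]
be the volume spanned by the first $s$ columns restricted to the rows in $S$. Let $\N_s(S)$ be the space of vectors supported on $S$ and orthogonal to $\bm b_1,\dots,\bm b_s$. It is $\F_s$-measurable and has dimension $|S|-s$. If the rows of $O$ are an orthonormal basis of $\N_s(S)$, then Gram--Schmidt orthogonalization gives
\begin{equation}\label{eq:height}
D_t(S)=D_s(S)\det(Y^\top Y)^{1/2},\qquad Y=OB_{(s,t]},\qquad s<t\le|S|.
\end{equation}
We study the ratio
\[V_s(S,S')=\frac{D_s(S')}{D_s(S)}\ge1\qquad\text{for}\quad S\subset S'.\]
Our first lemma is a standard change of measure that removes the mean.

\begin{lemma}\label{lm:measure}
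Condition on $\F_s$, and let $\mathcal E$ be an event determined by $B_{(s,t]}$. If $\mathcal E$ has probability $p_0$ when $B_{(s,t]}$ is replaced by a Gaussian matrix, then $\P[\mathcal E\mid\F_s]\le e^{(t-s)K^2/2}\sqrt{p_0}$.
\end{lemma}

\begin{proof}
Regard $\bm\delta_j$ as a function of $\bm b_1,\dots,\bm b_{j-1}$. The density of $B_{(s,t]}$ with respect to the Gaussian law is $f=\prod_{j=s+1}^t\exp(\bm\delta_j^\top\bm b_j-\frac12\|\bm\delta_j\|_2^2)$. Under the Gaussian law, the square of the $j^{th}$ factor has expectation $e^{\|\bm\delta_j\|_2^2}\le e^{K^2}$ given the earlier columns. Therefore $f^2$ has expectation at most $e^{(t-s)K^2}$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

In the next two lemmas, fix sets $S\subsetneq S'$ and times $s<t<|S|$, and write
\[h=|S'\setminus S|,\qquad k=|S|-s,\qquad d=|S|-t,\qquad V_u=V_u(S,S').\]
The first allows any number of looks, and is useful when $h$ is large compared to $K^2$. The second applies between consecutive looks.

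\begin{lemma}\label{lm:adaptive}
Let $1\le q\le d/\lambda$ be an integer and $y>0$. Conditional on $\F_s$, with probability at least $1-e^{-y}$,
\[\log\frac{V_t}{V_s}\le\frac h2\left(1+\frac4\lambda\right)\log\frac kd+\frac{2y+kK^2}{2q}.\]
\end{lemma}

\begin{proof}
First suppose that $B_{(s,t]}$ is Gaussian. Let $s\le u<t$ and $\nu=|S|-u$. By \eqref{eq:height}, $V_{u+1}/V_u$ is the ratio of the lengths of the projections of $\bm b_{u+1}$ onto $\N_u(S')$ and $\N_u(S)$. These spaces are nested, with dimensions $\nu+h$ and $\nu$. Given the earlier columns, $(V_u/V_{u+1})^2$ is therefore $\mathrm{Beta}(\frac\nu2,\frac h2)$, and $(V_{u+1}/V_u)^{2q}$ has expectation
\[\prod_{i=1}^q\left(1+\frac h{\nu-2i}\right)\le\exp\left(\frac{qh}{\nu-2q}\right)\le\exp\left(\frac{qh}{\nu}\left(1+\frac4\lambda\right)\right).\]
We multiply over $d<\nu\le k$ and use $\sum1/\nu\le\log(k/d)$. By Markov's inequality, the claimed bound fails with probability at most $e^{-2y-kK^2}$. Now apply Lemma \ref{lm:measure}, noting that $t-s\le k$.
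\end{proof}

\begin{lemma}\label{lm:oblivious}
Suppose that no look lies strictly between $s$ and $t$. Let $1\le q\le d/4$ be an integer, $y>0$, and $\zeta=K+\sqrt h+\sqrt k+\sqrt{2y}$. Conditional on $\F_s$, with probability at least $1-2e^{-y}$,
\[\log\frac{V_t}{V_s}\le h\log\zeta+\frac h2\log\frac{2k}d+\frac12+\frac y{2q}.\]
\end{lemma}

\begin{proof}
Let $m=t-s=k-d$. Extend an orthonormal basis of $\N_s(S)$ to one of $\N_s(S')$, and apply its two parts to $B_{(s,t]}$ to obtain $Y\in\R^{k\times m}$ and $X\in\R^{h\times m}$. Conditional on $\F_s$, each is a Gaussian matrix plus a fixed matrix of norm at most $K$. By \eqref{eq:height},
\[(V_t/V_s)^2=\frac{\det(Y^\top Y+X^\top X)}{\det(Y^\top Y)}=\det(I_h+XWX^\top),\qquad W=(Y^\top Y)^{-1}.\]
By \eqref{eq:norm}, $\|X\|_2\le\zeta$ except with probability $e^{-y}$. In that case, each non-zero eigenvalue of $XWX^\top$ is at most $\zeta^2$ times the corresponding eigenvalue of $W$. Expanding in elementary symmetric functions of the eigenvalues gives
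\[(V_t/V_s)^2\le\Phi:=\sum_{I\subset[m],\,|I|\le h}\zeta^{2|I|}\det W_{I,I}.\]
By Jacobi's identity, $\det W_{I,I}$ is the Gram determinant of the columns of $Y$ outside $I$, divided by $\det(Y^\top Y)$. Reveal the columns outside $I$ first, and then those in $I$ one at a time. This writes $1/\det W_{I,I}$ as a product of $|I|$ squared distances, each from a new column to the span of those already revealed. Conditionally, each is a non-central chi-squared variable with more than $d$ degrees of freedom. It stochastically dominates $\chi^2_d$, so its $(-q)^{th}$ moment is at most $\prod_{i=1}^q(d-2i)^{-1}\le(2/d)^q$. By Minkowski's inequality,
\[(\E\,\Phi^q)^{1/q}\le\sum_{j=0}^h\frac1{j!}\left(\frac{2k\zeta^2}d\right)^j\le e\left(\frac{2k\zeta^2}d\right)^h.\]
Markov's inequality completes the proof.
\end{proof}

\section{An Upper Bound for Adaptive Means}\label{sec:upper}
Let $\pi_t$ be the set of the first $t$ pivot rows, and let $u_t$ be the $t^{th}$ pivot, so that $|u_1\cdots u_t|=D_t(\pi_t)$. For $i\notin\pi_t$, let $\bm v_i^t$ be the vector in $\N_t(\pi_t\cup\{i\})$ whose $i^{th}$ coordinate is one. These vectors, in increasing order of $i$, are the rows of the elimination matrix $E_t\in\R^{(n-t)\times n}$. This matrix is $\F_t$-measurable, and the Schur complement after $t$ steps is $E_tB_{(t,n]}$. As in \cite{Ur}, we control growth through
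\[M_t=\max_{i\notin\pi_t}\|\bm v_i^t\|_2.\]

\begin{proposition}\label{prop:rows}
For every $\beta\ge1$, there are constants $C,n_\beta$ such that, for $n\ge n_\beta$, $K\ge\lambda$, $1\le x\le\beta\lambda$, and $0\le T<n$,
\[\log M_T\le\frac\lambda2+C\sqrt x+\min\left\{C\log^2K,\;R\log(K\lambda^2)+C\log K\log\lambda\right\}\]
with probability at least $1-e^{-x}-n^{-\beta}$.
\end{proposition}

Until the proposition is proved, we fix $\beta$ and $T\ge1$ and assume $K\ge\lambda$. The letter $C$ denotes a constant depending only on $\beta$ and $\tau$, which may change from line to line.

\subsection{A High-Level Outline of the Proof}
Fresh noise makes $|u_{t+1}|$ at least a constant multiple of $M_t$, on average. Partial pivoting therefore behaves much like complete pivoting, and Wilkinson's determinant argument \cite{Wi} applies; see \cite{MG} for a related use of that argument with random sketches. It shows that $M_t$ grows by at most a quasi-polynomial in $k$ and $K$ over $k$ steps. It is then enough to find one time shortly before $T$ at which $M_t$ is about $\sqrt n$.

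We find such a time by bounding the product of roughly $h$ consecutive pivots, which is controlled by $V_s(\pi_{T-h},\pi_T)$. The two sets here depend on future columns. Like \cite{HT,Ur}, we take union bounds over upcoming pivot rows in windows that shrink toward $T$. A window with $k$ unknown pivots has $n^k$ candidates, but Lemma \ref{lm:adaptive} allows moments of order $k/\lambda$. For a suitable $h$, polynomial in $K$ and $\lambda$, the total price is only a constant factor per pivot. To count looks, we continue in the same way inside the last window using Lemma \ref{lm:oblivious}.

\subsection{From Volumes to Row Norms}
Each step subtracts a multiple of the pivot row of magnitude at most $1/\tau$, so
\begin{equation}\label{eq:double}
M_0=1\qquad\text{and}\qquad1\le M_{t+1}\le(1+1/\tau)M_t.
\end{equation}
Next, suppose $\pi_s\subset S$ and $i\notin S$, and let $\bm z^\top=B_{i,[s]}$. Then
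\[V_s(S,S\cup\{i\})^2=1+\bm z^\top\big(B_{S,[s]}^\top B_{S,[s]}\big)^{-1}\bm z\le1+\big\|\bm z^\top B_{\pi_s,[s]}^{-1}\big\|_2^2=\|\bm v_i^s\|_2^2.\]
Adding rows one at a time, we obtain
\begin{equation}\label{eq:hadamard}
V_s(S,S')\le M_s^{|S'\setminus S|}\qquad\text{whenever}\quad\pi_s\subset S\subset S'.
\end{equation}
For $1\le k\le T$, define
\[\mu_k=\min_{T-k\le t\le T}\log M_t\qquad\text{and}\qquad\bar\mu_k=\frac1k\sum_{t=T-k}^{T-1}\log M_t.\]
Note that $\mu_k\le\bar\mu_k$ and $\mu_T=0$. We set $\mu_k=0$ for $k>T$.

\begin{lemma}\label{lm:pivots}
Let $x\ge1$. With probability at least $1-e^{-x}-n^{-\beta-2}$,
\begin{equation}\label{eq:average}
\bar\mu_k\le\frac1k\log V_{T-k}(\pi_{T-k},\pi_T)+C\log(kK)+\frac{2x}k\qquad\text{for all}\quad1\le k\le T.
\end{equation}
\end{lemma}

\begin{proof}
Testing $\bm b_j$ against the longest row of $E_{j-1}$ gives $|u_j|\ge\tau M_{j-1}|\xi_j|$, where, conditional on $\F_{j-1}$, $\xi_j$ is normal with variance one. Whatever its mean, $\E[|\xi_j|^{-1/2}\mid\F_{j-1}]\le1+4/\sqrt{2\pi}<3$. Hence $\prod_{j=T-k+1}^T|\xi_j|^{-1/2}$ exceeds $6^ke^x$ with probability at most $2^{-k}e^{-x}$. With probability at least $1-e^{-x}$, we therefore have
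\[k\bar\mu_k\le\log|u_{T-k+1}\cdots u_T|+Ck+2x\qquad\text{for all}\quad1\le k\le T.\]
Let $s=T-k$. By \eqref{eq:height},
\[|u_{s+1}\cdots u_T|=\frac{D_T(\pi_T)}{D_s(\pi_s)}=V_s(\pi_s,\pi_T)\,|\det(OB_{(s,T]})|,\]
where the rows of $O$ are an orthonormal basis of $\N_s(\pi_T)$. Conditional on $\F_s$, there are at most $n^k$ candidates for $\pi_T$, and for each fixed candidate $OG_{(s,T]}$ is a $k\times k$ Gaussian matrix. Apply \eqref{eq:norm} with $y=(k+\beta+3)\lambda$, and take a union bound over the candidates and over $k$. Except with probability $n^{-\beta-2}$, we obtain $\|OB_{(s,T]}\|_2\le K+2\sqrt k+\sqrt{2y}\le kK^2$ in every case, and \eqref{eq:average} follows.
\end{proof}

The next lemma is Wilkinson's argument. As in \cite{Ur}, the last few steps are handled by the bound on the multipliers alone.

\begin{lemma}\label{lm:wilkinson}
If \eqref{eq:average} holds, then
\[\log M_T\le\mu_k+C\log(kK)\log(2k)+C\sqrt x\qquad\text{for all}\quad k\ge1.\]
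\end{lemma}

\begin{proof}
Choose $\ell\le\min(k,T)$ with $\log M_{T-\ell}=\mu_k$, and let $r=\lceil\sqrt x\rceil$. If $\ell\le r$, the claim follows from \eqref{eq:double}. Otherwise, let $c_j=C\log(jK)+2x/j$. By \eqref{eq:hadamard} and \eqref{eq:average}, $\bar\mu_j\le\log M_{T-j}+c_j$. Thus, for $2\le j\le T$,
\[(j-1)\bar\mu_{j-1}=j\bar\mu_j-\log M_{T-j}\le(j-1)\bar\mu_j+c_j.\]
It follows that
\[\bar\mu_r\le\mu_k+c_\ell+\sum_{j=r+1}^\ell\frac{c_j}{j-1}\le\mu_k+C\log(kK)\log(2k)+\frac{4x}r.\]
Finally, $\log M_T\le\bar\mu_r+r\log(1+1/\tau)$ by \eqref{eq:double}.
\end{proof}

Apply the last two lemmas with each time in place of $T$, with $k=n$ and $x=(\beta+2)\lambda$. This gives the crude estimate
\begin{equation}\label{eq:crude}
\log M_t\le C\lambda\log(nK)\le C\lambda^2\log K\qquad\text{for all}\quad t<n,
\end{equation}
with probability at least $1-2n^{-\beta-1}$. From now on, $x$ is as in Proposition \ref{prop:rows}, and $\mathcal G$ is the event that \eqref{eq:average} and \eqref{eq:crude} both hold. We intersect other events with $\mathcal G$, but never condition on it.

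Suppose that $h,d$ are positive integers with $d\lambda^2\le2h$ and $t=T-h-d\ge0$. By \eqref{eq:hadamard}, $V_t(\pi_t,\pi_T)\le M_t^d\,V_t(\pi_{T-h},\pi_T)$. On $\mathcal G$, we have $d\log M_t\le Ch\log K$, and also $x\le Ch$. Therefore, by \eqref{eq:average},
\begin{equation}\label{eq:restart}
\mu_{h+d}\le\frac1h\log V_{T-h-d}(\pi_{T-h},\pi_T)+C\log(hK)\qquad\text{on }\mathcal G.
\end{equation}

\subsection{Finding a Recent Time with Short Rows}
We now bound the right side of \eqref{eq:restart} in two ways. The first ignores the number of looks.

\begin{lemma}\label{lm:first}
Let $h=\lceil K^2\lambda^2\rceil$ and $d=\lceil\lambda^2\rceil$. On $\mathcal G$, outside an event of probability $2\lambda n^{-\beta-2}$,
\[\mu_{h+d}\le\frac\lambda2+C\log K.\]
\end{lemma}

\begin{proof}
We may assume $T>h+d$. Write $V_s=V_s(\pi_{T-h},\pi_T)$. Let $k_0=T-h$ and $k_{i+1}=\max(d,\lceil k_i/2\rceil)$, stopping when $d$ is reached. There are at most $2\lambda$ steps, and $\sum_i1/k_i\le C/d$. Let $s_i=T-h-k_i$.

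Conditional on $\F_{s_i}$, there are at most $n^{k_i+h}$ candidates for the pair $(\pi_{T-h},\pi_T)$. Apply Lemma \ref{lm:adaptive} to each fixed candidate, from time $s_i$ to time $s_{i+1}$, with
\[q=\lfloor k_{i+1}/\lambda\rfloor\ge k_i/(4\lambda)\qquad\text{and}\qquad y=(k_i+h+\beta+2)\lambda.\]
Except with probability $n^{-\beta-2}$, the conclusion holds for every candidate, and hence for the true pair:
\[\log\frac{V_{s_{i+1}}}{V_{s_i}}\le\frac h2\left(1+\frac4\lambda\right)\log\frac{k_i}{k_{i+1}}+C\left(\lambda^2+\frac{h\lambda^2}{k_i}+K^2\lambda\right).\]
Summing over $i$ and using $V_0=1$, we find
\[\log V_{T-h-d}\le\frac h2(\lambda+4)+C\left(\lambda^3+\frac{h\lambda^2}d+K^2\lambda^2\right)\le h\left(\frac\lambda2+C\right).\]
Since $K\ge\lambda$, we have $d\lambda^2\le2h$ and $\log h\le C\log K$. The result follows from \eqref{eq:restart}.
\end{proof}

\begin{lemma}\label{lm:second}
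Let $\lambda^8\le k\le\min(T,2K^2\lambda^2)$, $h=\lceil k^{3/4}\rceil$, and $d=\lceil k^{1/2}\rceil$. Let $R'$ be the number of looks strictly between $T-k$ and $T-h-d$. On $\mathcal G$, outside an event of probability $2n^{-\beta-2}$,
\[\mu_{h+d}\le\mu_k+R'\log(K\lambda^2)+C\log K.\]
\end{lemma}

\begin{proof}
Again write $V_s=V_s(\pi_{T-h},\pi_T)$. Consider times $T-k\le s<t\le T-h-d$ with no look strictly between them. Conditional on $\F_s$, apply Lemma \ref{lm:oblivious} to each of the at most $n^k$ candidates for $(\pi_{T-h},\pi_T)$, with $q=\lfloor d/4\rfloor$ and $y=(k+\beta+4)\lambda$. Our assumptions on $k$ give
\[\zeta\le CK\lambda^{3/2}\qquad\text{and}\qquad y/q\le C\sqrt k\,\lambda\le Ch.\]
For large $n$, the constants are absorbed by one more factor of $\sqrt\lambda$. Except with probability $2n^{-\beta-2}$, we therefore have
\begin{equation}\label{eq:piece}
\frac1h\log\frac{V_t}{V_s}\le\log(K\lambda^2)+\frac12\log\frac{T-h-s}{T-h-t}
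\end{equation}
simultaneously for all such $s$ and $t$.

Let $s\in[T-k,T]$ satisfy $\log M_s=\mu_k$. If $s\ge T-h-d$, then $\mu_{h+d}=\mu_k$. Otherwise, the looks cut $[s,T-h-d]$ into at most $R'+1$ pieces. Sum \eqref{eq:piece} over these pieces. The last terms telescope, and $V_s\le M_s^h$ by \eqref{eq:hadamard}, so
\[\frac1h\log V_{T-h-d}\le\mu_k+(R'+1)\log(K\lambda^2)+\frac12\log k.\]
Since $d\lambda^2\le2h$ and $\log k\le C\log K$, the result follows from \eqref{eq:restart}.
\end{proof}

\subsection{A Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Proposition \ref{prop:rows}]
The case $T=0$ is trivial. Let $k=\min(T,\lceil K^2\lambda^2\rceil+\lceil\lambda^2\rceil)$. Lemma \ref{lm:first} gives $\mu_k\le\lambda/2+C\log K$, and Lemma \ref{lm:wilkinson} then gives the first bound in the minimum.

For the second, apply Lemma \ref{lm:second} repeatedly, replacing $k$ by $\lceil k^{3/4}\rceil+\lceil k^{1/2}\rceil\le k^{4/5}$ until $k<\lambda^8$. As initially $k<n$, this takes $O(\log\lambda)$ steps. The intervals in which looks are counted are disjoint, so the final value of $k$ satisfies
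\[\mu_k\le\frac\lambda2+R\log(K\lambda^2)+C\log K\log\lambda.\]
Lemma \ref{lm:wilkinson} adds at most $C\log K\log\lambda+C\sqrt x$. The total failure probability, including that of $\mathcal G$, is at most $e^{-x}+Cn^{-\beta-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First let $K\ge\lambda$. Apply Proposition \ref{prop:rows} to every $T<n$, with $\beta=\alpha+2$ and $x=\beta\lambda$. Each non-zero entry of $U$ has the form $(\bm v_i^t)^\top(\bm\delta_j+\bm g_j)$ with $j>t$. The first term has magnitude at most $KM_t$. Conditional on $\F_t$, the second is a centered normal variable of variance at most $M_t^2$. A union bound over $i,j,t$ gives
\[\|U\|_{\max}\le(K+C\sqrt\lambda)\max_tM_t\le2K\max_tM_t,\]
except with probability $n^{-\alpha-1}$. We also have $\|L\|_{\max}\le1/\tau$. The entries of $\bm b_1$ are independent, so $\|B\|_{\max}\ge1$ except with probability $0.7^n$. This proves the theorem for $K\ge\lambda$. For $K<\lambda$, use the first bound with $\lambda$ in place of $K$, and note that $\lambda^{C\log\lambda}\le e^{\sqrt\lambda}$ for large $n$.
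\end{proof}

\section{An Adaptive Mean with Large Growth}\label{sec:lower}
We leave all but the last $N$ columns unbiased, where $N$ is a small power of $K$. At that point, every singular value of the elimination matrix is within a power of $N$ of $\sqrt n$. After looking at this matrix, the adversary can prescribe the next columns of the Schur complement, up to a relative error of about $1/K$. That accuracy is enough to amplify the elimination matrix by almost $K$.

To repeat this step, we must amplify \emph{all} remaining singular values by the same factor, since otherwise noise in the large directions would overwhelm the mean in the small ones. Each stage achieves this at the cost of a fixed fraction of the remaining rows. Spielman and Yu \cite{SY} also drive up the covariance $E_tE_t^\top$ in the last steps of elimination, by conditioning on rare events that increase its top eigenvalue.

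\subsection{Amplifying Every Direction}
Our amplifier is block bidiagonal, like the examples of Wright \cite{Wr}. Hadamard blocks let it have large norm and small entries. For quasi-polynomial lower bounds in the different setting of worst-case complete and rook pivoting, see Shah and Urschel \cite{SU}.

Let $m$ be a power of two, and let $H\in\R^{m\times m}$ be orthogonal with entries $\pm m^{-1/2}$. For an integer $p\ge2$ and a real $a\ge2$, define
\begin{equation}\label{eq:amplifier}
L_0=\begin{bmatrix}I&&&\\-aH&I&&\\&\ddots&\ddots&\\&&-aH&I\end{bmatrix}\in\R^{pm\times pm},\qquad\gamma=a^{p-1},\qquad\gamma_0=\Bigg(\sum_{j=0}^{p-1}a^{2j}\Bigg)^{1/2}\ge\gamma.
\end{equation}
Let $Z$ consist of the first $(p-1)m$ columns of $L_0$. It is the difference of an isometry and $a$ times an isometry, so its singular values lie in $[a-1,a+1]$.

\begin{lemma}\label{lm:amplify}
Suppose that $a\le\tau\sqrt m/2$, $N\ge\max(pm,256/\tau)$, and $\|F\|_2\le1/(2\gamma N^2)$. Then every threshold rule, applied to $Z+F$, selects rows $1,\dots,(p-1)m$ in order. The resulting elimination matrix $J=[\,*\;\;I_m]$, determined by $J(Z+F)=0$, has all of its singular values between $(1-\frac1N)\gamma_0$ and $(1+\frac1N)\gamma_0$.
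\end{lemma}

\begin{proof}
We have $\|L_0^{-1}\|_2\le\sum_{j<p}a^j\le2\gamma$. Hence $F'=L_0^{-1}[F\;\;0]$ has norm at most $\eta=N^{-2}$. Every Schur complement of a leading block of $I+F'$ is within $\eta+\eta^2/(1-\eta)\le2\eta$ of the identity in norm. So $I+F'=L'U'$ without pivoting, each column of $L'-I$ has norm at most $4\eta$, and
\[\|L'-I\|_2\le4N^{-3/2},\qquad\|(L')^{-1}-I\|_2\le8N^{-3/2}.\]
The lower triangular factor of $L_0+[F\;\;0]$ is $L_0L'$. Its entries differ from those of $L_0$ by at most $4(1+a)N^{-3/2}\le4/N<\tau/2$. The subdiagonal entries of $L_0$ have magnitude at most $\tau/2$, so those of $L_0L'$ have magnitude strictly below $\tau$. By induction, the diagonal entry is the only admissible pivot at each step.

The last $m$ columns of $I+F'$ are columns of the identity, so the same is true of $L'$ and of $L_0L'$. Therefore $J=[0\;\;I_m](L')^{-1}L_0^{-1}$. Compare this to
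\[J_0=[0\;\;I_m]L_0^{-1}=\begin{bmatrix}(aH)^{p-1}&\cdots&aH&I\end{bmatrix}.\]
We have $J_0J_0^\top=\gamma_0^2I$ and $\|J-J_0\|_2\le16\gamma N^{-3/2}\le\gamma_0/N$, which proves the claim.
\end{proof}

\subsection{The Starting Point}

\begin{lemma}\label{lm:start}
Fix $c>0$, let $e^{c\lambda^{1/4}}\le N\le n/2$, and suppose that the first $n-N$ columns of $\Delta$ vanish. With probability $1-o(1)$,
\begin{equation}\label{eq:flat}
\|\bm y\|_\infty\le\sqrt{2N/n}\,\|\bm y\|_2\qquad\text{for all}\quad\bm y\in\N_{n-N}([n]),
\end{equation}
and
\[\frac{\sqrt n}{2N}\le\sigma_{\min}(E_{n-N})\le\|E_{n-N}\|_2\le N\sqrt n.\]
\end{lemma}

\begin{proof}
The space $\N_{n-N}([n])$ is the row space of $E=E_{n-N}$, and is a uniformly random subspace of dimension $N$. By \cite[Lemma 2.2]{DG}, the projection of a fixed unit vector onto it has squared length above $2N/n$ with probability at most $e^{-N/7}$. A union bound over the coordinate vectors gives \eqref{eq:flat}.

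The matrix $E$ contains an $N\times N$ identity submatrix. So, for a unit vector $\bm w$, the vector $E^\top\bm w$ has an entry of magnitude at least $N^{-1/2}$, and \eqref{eq:flat} gives $\|E^\top\bm w\|_2\ge\sqrt n/(2N)$. Finally, $E$ depends only on the unbiased columns. Proposition \ref{prop:rows}, with zero mean, $K=\lambda$, $\beta=1$, and $x=\log\lambda$, shows that
\[\|E\|_2\le\sqrt N\,M_{n-N}\le\sqrt{Nn}\,e^{C\log^2\lambda}\le N\sqrt n\]
with probability $1-o(1)$.
\end{proof}

\subsection{A Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $p$ be the least power of two with $p-1\ge40/\theta$, and set
\[c_\theta=\frac1{p\log p},\qquad a=K^{\frac{1-\theta}{p-1}},\qquad\gamma=a^{p-1}=K^{1-\theta}.\]
Let $m_R$ be the least power of two that is at least $(2a/\tau)^2$. Let $m_i=p^{R-i}m_R$ for $0\le i\le R$, and $N=m_0$. Since $p^R\le K^{1/p}$, for large $n$ we have
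\begin{equation}\label{eq:sizes}
a^2\le N\le8\tau^{-2}K^{\frac3{p-1}}\le K^{\theta/10}\le n^{1/10}\qquad\text{and}\qquad R\le\log_2N.
\end{equation}
In particular, $N$ satisfies the hypothesis of Lemma \ref{lm:start}.

First, we define $\Delta$. Its first $n-N$ columns and last $m_R$ columns are zero. The looks are at times $t_i=n-m_{i-1}$ for $1\le i\le R$. If \eqref{eq:flat} fails, which is known at the first look, we set $\Delta=0$. Otherwise, let $Z_i$ be the matrix $Z$ defined after \eqref{eq:amplifier}, with $m=m_i$. We take the $m_{i-1}-m_i$ columns of $\Delta$ that follow the $i^{th}$ look to be
\[\Delta_i=\frac K{N^3}\,\sigma_{\min}(E_{t_i})\,E_{t_i}^\dagger Z_i,\]
where $\dagger$ denotes the pseudoinverse. Let $G_i$ and $B_i$ be the corresponding blocks of $G$ and $B$. The matrix $\Delta$ is $R$-adaptive. We have $\|\Delta_i\|_2\le(1+a)K/N^3\le K/N^2$, so $\|\Delta\|_2\le K$. The columns of $\Delta_i$ lie in $\N_{t_i}([n])\subset\N_{n-N}([n])$, so $\|\Delta\|_{\max}\le K/\sqrt n$ by \eqref{eq:flat}.

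Next, we follow the elimination. Let the rows of $O$ be an orthonormal basis of $\N_{n-N}([n])$. The matrix $OG_{(n-N,n]}$ is Gaussian and $N\times N$, so it has norm at most $N$ with probability $1-o(1)$. Assume this and the conclusions of Lemma \ref{lm:start}. For $0\le i\le R$, let $\sigma_i$ and $\kappa_i$ be the smallest singular value and the condition number of $E_{n-m_i}$. Then $\kappa_0\le2N^2$. Suppose that $\kappa_{i-1}\le4N^2$. The columns of the Schur complement eliminated in stage $i$ are
\[E_{t_i}B_i=\frac{K\sigma_{i-1}}{N^3}(Z_i+F_i),\qquad\text{where}\qquad F_i=\frac{N^3}{K\sigma_{i-1}}E_{t_i}G_i.\]
Since $E_{t_i}=E_{t_i}O^\top O$, and $K\ge\gamma N^{10}$ by \eqref{eq:sizes},
\[\|F_i\|_2\le\frac{\kappa_{i-1}N^4}K\le\frac4{\gamma N^4}\le\frac1{2\gamma N^2}.\]
Lemma \ref{lm:amplify} applies, and gives $E_{n-m_i}=JE_{t_i}$. Hence
\[\sigma_i\ge\left(1-\frac1N\right)\gamma\,\sigma_{i-1}\qquad\text{and}\qquad\kappa_i\le\frac{N+1}{N-1}\,\kappa_{i-1}.\]
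As $R\le\log_2N$, the bound $\kappa_i\le4N^2$ persists through all $R$ stages, and $\sigma_R\ge\gamma^R\sqrt n/(4N)$.

The column after the last stage is unbiased. Its pivot has magnitude at least $\tau\sigma_R|\xi|$, where $\xi\sim N(0,1)$. So, with probability $1-o(1)$,
\[\|U\|_{\max}\ge\frac{\sigma_R}N\ge\frac{\gamma^R\sqrt n}{4N^2}\qquad\text{and}\qquad\|B\|_{\max}\le\frac K{\sqrt n}+3\sqrt\lambda\le\frac K{4N^2},\]
where the last step uses \eqref{eq:sizes} and $K\ge e^{\lambda^{1/4}}$. This gives $\growth(\Pi(B))\ge\sqrt n\,\gamma^R/K$, as required.

It remains to bound the inverse. Let $B=Q\Gamma$ be a QR factorization, and partition $\Gamma$ according to the first $n-N$ columns, the $R$ stages, and the last $m_R$ columns. The columns of $\Delta_i$ are orthogonal to the first $t_i$ columns of $B$. The blocks of $\Gamma$ above the diagonal therefore agree with those of $Q^\top G$. The diagonal block of stage $i$ has the singular values of the projection of $B_i$ onto $\N_{t_i}([n])$, and these are at least
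\[\frac{\sigma_{\min}(E_{t_i}B_i)}{\|E_{t_i}\|_2}\ge\frac{K(a-2)}{N^3\kappa_{i-1}}\ge N^4.\]
The blocks joining distinct stages have total Frobenius norm at most $\|OG_{(n-N,n]}\|_F\le N^{3/2}$. Thus the principal submatrix of $\Gamma$ formed by all $R$ stages has smallest singular value at least one.

Now merge the stages, and view $\Gamma$ as a $3\times3$ block triangular matrix. Its first and last diagonal blocks have the singular values of Gaussian matrices of sizes $n\times(n-N)$ and $m_R\times m_R$. A $k\times k$ Gaussian matrix has $\P[\sigma_{\min}\le z]\le2.35z\sqrt k$ \cite[Theorem 3.3]{SST}, and deleting columns cannot decrease $\sigma_{\min}$. With probability $1-o(1)$, both blocks therefore have inverses of norm at most $n$, and the off-diagonal blocks have norm at most $\|G\|_2\le3\sqrt n$. Block back substitution gives $\|B^{-1}\|_2=O(n^3)$, which is at most $n^4$ for large $n$.
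\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The upper bounds follow from Theorem \ref{thm:upper}, using $\log^2K\ge\sqrt\lambda$ in (3). For the lower bound in (1), apply Theorem \ref{thm:lower} with $K=n^c$ and an arbitrarily small fixed $\theta$. For (2) and (3), note that $\rho$ is non-decreasing in $R$, and apply Theorem \ref{thm:lower} with $\min(R,\lfloor c_\theta\log K\rfloor)$ looks. We take $\theta=\min(\frac12,\frac1c)$ in (2) and $\theta=\frac12$ in (3).
\end{proof}

\end{document}
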